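# The Calibration Exponent of the SPO+ Loss under Correlated Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPO+ loss is the standard convex surrogate for decision error in predict-then-optimize learning. Liu and Grigas showed that its calibration function on a polytope is quadratic when the cost distribution dominates an isotropic Gaussian. We ask what happens when costs are driven by common factors. For every polytope and every matrix of factor loadings, we show that the calibration function has exact order $\epsilon^\kappa$, and we give a geometric formula for the integer $\kappa$. On the unit simplex with $k$ factors, $\kappa=k+1$ as soon as one loading vector is interior to the convex hull of the others. For shortest paths on the $5\times5$ grid, every value from $2$ to $16$ occurs. The worst-case excess decision risk of the empirical SPO+ minimizer over a finite class has exact order $n^{-1/\kappa}$. We then give risk bounds that hold for arbitrary correlations. Under symmetric log-concave noise, the worst exponent over convex regions of dimension $m\ge2$ is exactly $m$, while zonoids have exponent at most two. Linear calibration on strongly convex level sets holds without rotational symmetry. Finally, training on a log-barrier approximation of the simplex restores the rate $n^{-1/2}$.

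## 1 Introduction

Many decisions are made by forecasting the objective of a linear optimization problem from contextual features and then optimizing against the forecast. Elmachtoub and Grigas (2022) score a forecast by the regret of the resulting decision, called the SPO loss, and train with a convex surrogate, called SPO+. A finite sample can only make the excess surrogate risk small. The relevant guarantee is therefore the *calibration function*, which says how small that excess must be to keep the excess SPO risk below $\epsilon$.

Liu and Grigas (2021) gave the first such guarantees beyond dimension one. On a polytope they obtained order $\epsilon^2$, assuming that the conditional density of the cost dominates a multiple of an isotropic Gaussian. On a level set of a smooth, strongly convex function they obtained order $\epsilon$, assuming rotational symmetry. Both assumptions require noise in every direction. However, asset returns and travel times are often modeled by a few common factors. A change of variables makes such noise isotropic, but it flattens the feasible region, and the polyhedral bound vanishes with the width of the region. We therefore ask: *what is the calibration function of SPO+ when costs are strongly correlated?*

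Our main result answers this for every polytope and every Gaussian factor model. The calibration function has order $\epsilon^\kappa$, where the integer $\kappa$ is determined by how the faces of the polytope project onto the factors. It can be as large as the dimension of the polytope. The cause is that a decision can be best on average while almost never being best in hindsight, and SPO+ barely penalizes errors about such a decision. The same exponent gives the exact worst-case rate of empirical SPO+ minimization. We also prove bounds with explicit constants that hold for all correlations. One of them shows that the barrier surrogate, which Liu and Grigas tested experimentally, can improve the rate from $n^{-1/(k+1)}$ to $n^{-1/2}$.

Calibration functions were developed for classification; see Bartlett et al. (2006). In our setting, Ho-Nguyen and Kılınç-Karzan (2022) treat SPO+ in dimension one and show that least squares is quadratically calibrated regardless of the noise. Hu et al. (2022) give fast rates for plug-in methods. The double cone in Example B.1 of Liu and Grigas is the closest precursor of our examples; there it is used to study the constant in front of $\epsilon^2$. Xu et al. (2026) characterize when SPO+ identifies the mean. They also prove local quadratic growth in the prediction error when a spanning family of decision boundaries carries mass, and find higher exponents in dimension one when the density vanishes. Ziliaskopoulos et al. (2026) describe the curvature of the SPO risk through the same boundaries. The exponents found here arise for Gaussian noise and come from the geometry of the feasible region.

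**Notation.** The norm $\|\cdot\|$ is Euclidean and $D_S$ is the diameter of $S$. The affine hull is denoted by $\operatorname{aff}$. Faces are nonempty and include the polytope itself. An edge is *optimal* for a cost vector if both of its endpoints are.

## 2 Predict-then-optimize setting and preliminaries

Let $S\subset\mathbb R^d$ be compact and convex, and let $w^*(c)$ be a measurable choice of minimizer of $c^Tw$ over $S$. With $h(c):=\max_{w\in S}(-c^Tw)$, the two losses are
$$\ell_{\rm SPO}(\hat c,c)=c^Tw^*(\hat c)+h(c),\qquad \ell_{\rm SPO+}(\hat c,c)=h(2\hat c-c)+2\hat c^Tw^*(c)+h(c).$$
The second dominates the first, and it is convex and $2D_S$-Lipschitz in $\hat c$.

Features and costs $(x,c)$ have a joint law with $\mathbb E\|c\|<\infty$. For a predictor $g$, let $R_{\rm SPO}(g)$ and $R_{\rm SPO+}(g)$ be the two risks. Let $\mathrm{Ex}(g)$ and $\mathrm{Ex}_+(g)$ be their excesses over the respective infima among measurable predictors.

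Condition on $x$ and write $c=\bar c+\xi$, where $\bar c=g^*(x):=\mathbb E[c\mid x]$. Throughout, the noise $\xi$ has a centrally symmetric density. For a prediction $\hat c=\bar c+\Delta$, define
$$Y(c):=\ell_{\rm SPO}(c,c+2\Delta)=h(c+2\Delta)-h(c)+2\Delta^Tw^*(c)\in[0,\,2D_S\|\Delta\|].$$
With $c':=\bar c-\xi$, direct substitution gives
$$Z:=\ell_{\rm SPO+}(\hat c,c)-\ell_{\rm SPO+}(\bar c,c)=Y(c')+2\Delta^T\big(w^*(c)-w^*(c')\big).\tag{1}$$
The last term is odd in $\xi$. Hence, as in Elmachtoub and Grigas (2022), $\bar c$ minimizes both conditional risks, and the conditional excess risks are
$$\mathcal E=\bar c^T\big(w^*(\hat c)-w^*(\bar c)\big),\qquad \mathcal E_+=\mathbb E\,Y(c).$$

**Calibration.** For a class $\mathcal P$ of conditional laws, the calibration function $\hat\delta(\epsilon;\mathcal P)$ is the infimum of $\mathcal E_+$ over all laws in $\mathcal P$ and all predictions with $\mathcal E\ge\epsilon$.

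## 3 Risk bounds and calibration for polyhedral sets under factor models

Let $S$ be a polytope, and let $B\in\mathbb R^{d\times k}$ be a loading matrix such that $B^TS$ is not a single point. The basic model is
$$c=\bar c+Bz+\eta\zeta,\qquad z\sim\mathcal N(0,I_k),\quad \zeta\sim\mathcal N(0,I_d)\ \text{ independent},\quad 0<\eta\le1.\tag{2}$$
For $\alpha\in(0,1]$, let $\mathcal P_{B,\alpha}$ consist of the centrally symmetric laws whose density is at least $\alpha$ times that of $\mathcal N(\bar c,\sigma^2(BB^T+\eta^2I))$ for some $\sigma,\eta\in(0,1]$. The mean $\bar c$ is unrestricted. Every law in this class has a positive density on all of $\mathbb R^d$.

**Definition 3.1.** For a face $G$ of $S$ and $y\in\mathbb R^d$, let $V(G,y)$ be the set of vertices of $G$ that minimize $(y+Bz)^Tw$ over $G$ for some $z\in\mathbb R^k$. Let $V_\partial(G,y)$ consist of those $v\in V(G,y)$ for which $B^Tv$ lies on the relative boundary of $B^TG$. The face $G$ *hides a vertex* if
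$$V(G,y)\not\subseteq\operatorname{aff}V_\partial(G,y)\quad\text{for some }y.$$
The *calibration exponent* is
$$\kappa=\kappa(S,B):=1+\max\big(\{1\}\cup\{\dim B^TG:\ G\text{ hides a vertex}\}\big).$$

The sets $V(G,y)$ come from the coherent subdivisions of $B^TG$ in the sense of Billera and Sturmfels (1992), so only finitely many need to be checked. Taking $y=0$ gives a simple sufficient condition: $G$ hides a vertex if the vertices that project to the relative boundary of $B^TG$ do not affinely span $G$. A face of positive dimension on which $B^T$ is injective hides nothing. Therefore
$$2\le\kappa\le\min\{k+1,\ \max(2,\dim S)\}.$$

**Theorem 1.** *There is a constant $C=C(S,B)$ such that, for all $\alpha\in(0,1]$ and $\epsilon>0$,*
$$\frac{\alpha}{C}\min\{\epsilon^\kappa,\epsilon\}\ \le\ \hat\delta(\epsilon;\mathcal P_{B,\alpha})\ \le\ C\min\{\epsilon^\kappa,\epsilon\}.$$
*The upper bound is attained by laws of the form (2). Moreover, under (2), every prediction with $\mathcal E\le1$ satisfies*
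$$\mathcal E_+\ge \mathcal E^2\max\{\mathcal E,\eta\}^{\kappa-2}/C.\tag{3}$$

Inequality (3) reconciles the theorem with the quadratic bound of Liu and Grigas. For fixed $\eta$, quadratic behavior returns once $\epsilon$ falls below the idiosyncratic noise level. The larger exponent concerns guarantees that are uniform in $\eta$. The following examples show which values it takes.

**Example 3.1 (choosing an asset or a class).** Let $S$ be the unit simplex, and let $b_1,\dots,b_d\in\mathbb R^k$ be the rows of $B$. The vertices are affinely independent. Hence the face indexed by $I\subseteq\{1,\dots,d\}$ hides a vertex exactly when some $b_l$ with $l\in I$ lies in the relative interior of $\operatorname{conv}\{b_i:i\in I\}$. In particular, $\kappa=k+1$ if one loading $b_l$ is interior to the convex hull of the others. This condition survives small perturbations of $B$.

To see the mechanism, take $\bar c=-\epsilon e_l$, $\hat c=\epsilon e_l$ and $\eta\le\epsilon$, where $e_l$ is the $l$th unit vector. Then $\mathcal E=\epsilon$. Asset $l$ is best in hindsight only if $\|z\|\le C\epsilon(1+\|\zeta\|)$, an event of probability $O(\epsilon^k)$. Since $Y(c)\le4\epsilon\,\mathbf 1\{w^*(c)=e_l\}$ almost surely, we get $\mathcal E_+=O(\epsilon^{k+1})$.

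**Example 3.2 (shortest paths).** Let $S$ be a pyramid of dimension $m$, and let $1\le k\le m-1$. Join the apex to a relative interior point of the base. Take the columns of $B$ to be independent, parallel to $S$, and orthogonal to this segment. The apex then projects to the interior of $B^TS$, so $\kappa=k+1$.

The polytope of monotone paths across a grid is a pyramid, because only one path visits a given off-diagonal corner. For the $5\times5$ grid of Elmachtoub and Grigas (2022) it has dimension $16$. Thus each of the exponents $2,\dots,16$ occurs.

**Example 3.3 (quadratic cases).** We have $\kappa=2$ if $B$ has rank one or rank $d$. The same holds if $S$ has $0/1$ vertices and $B$ is diagonal, since vertices then project to vertices. By Theorem 3 below, zonotopes have $\kappa=2$ for every $B$.

A poor calibration function does not by itself imply slow learning. The next theorem shows that here it does. Let $\hat g_n$ minimize the empirical SPO+ risk over a class $\mathcal H$, given $n$ independent samples.

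**Theorem 2.**

*(i) Suppose that $c$ given $x$ follows (2), that $g^*\in\mathcal H$, and that $\|g(x)-g^*(x)\|\le M$ for all $g\in\mathcal H$ and all $x$. Suppose that $\mathcal H$ contains a $1/n$-net of size $J_n$ in the supremum norm. Then, with probability at least $1-\delta$,*
$$\mathrm{Ex}(\hat g_n)\le C(S,B,M)\left(\frac{\log(2J_n/\delta)}{n}\right)^{1/\kappa}.$$

*(ii) For every sufficiently large $n$, there are a law (2) and a class of two constant predictors, satisfying the assumptions of (i) with $M=1$, for which the following holds. With probability at least $1/5$, the empirical minimizer is unique and*
$$\mathrm{Ex}(\hat g_n)\ge n^{-1/\kappa}/C(S,B).$$

When the maximum in Definition 3.1 is attained by $G=S$, as in the two cases with $\kappa=k+1$ above, the instances in (ii) can be taken to have bounded means.

## 4 Risk bounds and calibration for general convex sets and level sets

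The constants in Section 3 depend on $S$ and $B$. The next bound depends on neither the shape of the region nor the covariance. A *zonoid* is a limit of Minkowski sums of segments; boxes, permutahedra and ellipsoids are examples. We say that the noise has *unimodal marginals* if $\gamma^T\xi$ has a unimodal density for every $\gamma\ne0$. Log-concave noise has this property.

**Theorem 3.** *Let $g$ have finite SPO+ risk.*

*(i) If $S$ is any compact convex set of dimension $m\ge2$ and the conditional noise is symmetric and log-concave, then*
$$\mathrm{Ex}(g)\le3\,\mathrm{Ex}_+(g)^{1/m}\,R_{\rm SPO+}(g)^{1-1/m}.$$

*(ii) If $S$ is a zonoid and the conditional noise is symmetric with unimodal marginals, then*
$$\mathrm{Ex}(g)\le2\sqrt{\mathrm{Ex}_+(g)\,R_{\rm SPO+}(g)}.$$

The exponent in (i) is optimal for every $m$. Indeed, Example 3.2 with $k=m-1$ gives Gaussian instances with $\mathcal E\ge\epsilon$ and $\mathcal E_+=O(\epsilon^m)$. Their optimal SPO+ risk is at most $2D_S\mathbb E\|\xi\|$, by (7) below.

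We turn to the second family studied by Liu and Grigas. Let $\mathcal U_\beta$ be the class of symmetric laws with unimodal marginals and $\mathbb E\|\xi\|\le\beta\|\bar c\|$.

**Theorem 4.** *Let $S=\{w:f(w)\le r\}$, where $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, and $r>\min f$. Then, for all $\epsilon>0$,*
$$\hat\delta(\epsilon;\mathcal U_\beta)\ge\frac{(\mu/L)^{3/2}}{22(1+4\beta)}\,\epsilon .$$

A change of variables gives the same statement for any inner product norm. For $d\ge3$, the class $\mathcal U_\beta$ contains every rotationally symmetric law with $\mathbb E\|\xi\|^2\le\beta^2\|\bar c\|^2$. On that subclass, Theorem 3 of Liu and Grigas has the constant $(\mu/L)^{9/2}/(4(1+\beta^2))$. Theorem 4 allows arbitrary correlations and improves the order in both $L/\mu$ and $\beta$.

The same argument applies when a rounded region is used only for training. Call a compact convex set $\tilde S$ *$\rho$-round* if, within its affine hull, each boundary point lies in a closed ball of radius $\rho$ contained in $\tilde S$. The log-barrier region of Liu and Grigas is
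$$\Big\{w>0:\ \sum_iw_i=1,\ -\sum_i\log w_i\le r\Big\},\qquad r>d\log d.$$
It is compact with smooth boundary, so it is $\rho$-round for some $\rho>0$.

**Corollary 4.1.** *Let $\tilde S$ be $\rho$-round with $\operatorname{aff}\tilde S=\operatorname{aff}S$. Let $\widetilde{\mathrm{Ex}}_+$ be the excess risk for the SPO+ loss of $\tilde S$, while decisions are still made and scored on $S$.*

*(i) If the conditional noise is symmetric with unimodal marginals, then*
$$\mathrm{Ex}(g)\le15D_S\sqrt{\mathbb E\|c\|\;\widetilde{\mathrm{Ex}}_+(g)/\rho}.$$

*(ii) In the setting of Theorem 2(i), suppose also that $\|g^*(x)\|\le M$ and $\dim B^TS\ge2$. Then the empirical minimizer of the SPO+ loss of $\tilde S$ satisfies the bound of Theorem 2(i) with exponent $1/2$ in place of $1/\kappa$, and with a constant that also depends on $\tilde S$.*

In Example 3.1 with an interior loading, the barrier therefore improves the worst-case rate from $n^{-1/(k+1)}$ to $n^{-1/2}$. It introduces no approximation error in this setting, because both surrogates are minimized by the conditional mean.

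## 5 Conclusions and future directions

Under factor noise, the calibration exponent of SPO+ on a polytope is determined by the vertices that the factors hide. It fixes the worst-case learning rate, and rounding the training region removes the slowdown.

One question remains open. For a fixed polytope of dimension at least two, the exponent that holds uniformly over all bounded Gaussian covariances lies between $\max_B\kappa(S,B)$ and $\dim S$. Our results show that it equals the former for pyramids and zonotopes. We do not know whether it always does, since the constant in Theorem 1 depends on $B$.

## Appendix A Proofs for Section 3

### A.1 Additional notation and useful lemmas

Let $N$ be the number of vertices of $S$. Constants $C,C_0,C_1,\dots$ depend only on $S$ and $B$, and also on $M$ in the proof of Theorem 2(i). The value of $C$ may change between occurrences. For a face $G$, put
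$$h_G(y):=\max_{w\in G}(-y^Tw),\qquad \psi_G(y,u):=h_G(y+u)+h_G(y-u)-2h_G(y),\qquad\psi:=\psi_S.$$
The function $\psi_G$ is convex and even in $u$, with values in $[0,D_S\|u\|]$. It is $2D_S$-Lipschitz in $y$, since its gradient is almost everywhere a sum of two differences of points of $S$.

**Lemma 1.** *The following hold for any compact convex $S$.*

*(a) For $s\in[0,1]$, we have $\psi(c+s\Delta,s\Delta)\le Y(c)\le\psi(c,2\Delta)$.*

*(b) If $v$ and $v'$ are both optimal for $y$, then $\psi(y,u)\ge|u^T(v-v')|$.*

*Proof.* The function $\phi(s):=h(c+s\Delta)-h(c)+s\Delta^Tw^*(c)$ is convex, nonnegative and zero at $0$. The three quantities in (a) are $\phi(2s)-2\phi(s)$, $\phi(2)$ and $\phi(2)+\phi(-2)$, which gives (a). For (b), add $h(y+u)\ge h(y)-u^Tv$ and $h(y-u)\ge h(y)+u^Tv'$, and then exchange $v$ and $v'$. ∎

**Lemma 2.** *Let $G$ be a face and $X\subseteq\mathbb R^d$ a convex set. Suppose that each of $w,w'$ is optimal over $G$ for some cost in $X$, and that $u^T(w-w')>0$. Then some edge $[v,v']$ of $G$ is optimal over $G$ for a cost in $X$ and satisfies $|u^T(v-v')|\ge u^T(w-w')/N$.*

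*Proof.* We may replace $w,w'$ by vertices of their optimal faces without decreasing $u^T(w-w')$. Consider the graph of all vertices and edges that are optimal over $G$ for some cost in $X$. Each optimal face has a connected graph, so its vertices lie in one component.

The costs for which a given component contains an optimal vertex form a relatively closed subset of $X$. These finitely many sets partition the connected set $X$, so there is only one component. A simple path from $w$ to $w'$ has fewer than $N$ edges, and one of them is as required. ∎

The next lemma is the main step. It shows that any tie between decisions can be moved, by bounded factor values, to a comparable tie that persists in all but at most $\kappa-1$ factor directions.

**Lemma 3.** *Let the vertices $v_0,v_1$ be optimal for $y$, and suppose $u^T(v_0-v_1)\ne0$. Then there are an edge $[v,v']$ of $S$, a point $z_1\in\mathbb R^k$ with $\|z_1\|\le C$, and a subspace $T\subseteq\mathbb R^k$ of codimension at most $\kappa-1$, such that:*

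*(a) $|u^T(v-v')|\ge|u^T(v_0-v_1)|/C$;*

*(b) $[v,v']$ is optimal over $S$ for $y+B(z_1+z)$ whenever $z\in T$ and $\|z\|\le1$.*

*Proof.* **Step 1: isolate a face.** Put $\operatorname{gap}(w):=y^Tw+h(y)$, which is affine and nonnegative on $S$. The barycenter of a nonempty set $U$ of vertices lies in the relative interior of the smallest face containing $U$. It is thus a convex combination of all vertices of that face with positive weights. There are finitely many sets $U$, so these weights can be taken to be at least $1/C_0$. Consequently, if all gaps in $U$ are at most $r$, then all gaps in that face are at most $C_0r$.

Fix $\Lambda\ge\max\{2,C_0\}$, to be chosen in Step 4. By the pigeonhole principle, there is $r\in\{1,\Lambda,\dots,\Lambda^N\}$ such that no vertex has its gap in $(r,\Lambda r]$. By the previous paragraph, the vertices with gap at most $r$ are then exactly the vertices of a face $G$. All other vertices have gap greater than $\Lambda r$. Note that $v_0,v_1\in V(G,y)$.

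**Step 2: descend to a low-dimensional projection.** Let $Q:=B^TG$. For a face $F$ of $Q$, let $G_F:=\{w\in G:B^Tw\in F\}$. This is a face of $S$ with $B^TG_F=F$. Fix $n_F\in\mathbb R^k$ such that $n_F^TB^Tw$ is constant on $G_F$ and is larger by at least $1$ at every other vertex of $G$. Adding a large multiple of $n_F$ to $z$ shows that
$$V_F:=V(G_F,y)=V(G,y)\cap G_F.$$
In particular, each $V_F$ is nonempty, and $V_{F'}\subseteq V_F$ when $F'\subseteq F$.

If $\dim F\ge\kappa$, then $G_F$ hides no vertex, so $V_F\subseteq\operatorname{aff}\bigcup_{F'\subsetneq F}V_{F'}$. Descending through the dimensions gives
$$V(G,y)\subseteq\operatorname{aff}W,\qquad W:=\bigcup_{\dim F\le\kappa-1}V_F.$$
Write $\operatorname{osc}(U):=\max_{w,w'\in U}u^T(w-w')$. There are finitely many possible sets $W$, so $v_0$ and $v_1$ are affine combinations of $W$ with bounded coefficients. Hence $\operatorname{osc}(W)\ge|u^T(v_0-v_1)|/C_1$.

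Any two faces of $Q$ are joined by a path of fewer than $N$ edges of $Q$, and edges have dimension $1\le\kappa-1$. Consecutive faces in such a chain share a vertex of $Q$, so their sets $V_F$ intersect. Therefore some face $F$ with $\dim F\le\kappa-1$ has $\operatorname{osc}(V_F)\ge\operatorname{osc}(W)/(N+1)$.

**Step 3: find the edge.** Apply Lemma 2 to $G_F$ and $X=y+B\mathbb R^k$. It gives an edge $[v,v']$ that satisfies (a) and is optimal over $G_F$ for some $y+Bz_0$.

This optimality is a system of linear inequalities in $z_0$. Its matrix belongs to a fixed finite list, and its right-hand sides are differences of gaps in $G$, so they are at most $r$ in absolute value. Hoffman's (1952) bound implies that a feasible system $Az\le a$ has a solution of norm at most $H(A)\|a\|_\infty$, where $H(A)$ depends only on $A$. We may thus take $\|z_0\|\le C_2r$, with $C_2$ independent of $\Lambda$.

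**Step 4: make the edge optimal over $S$.** Let $T$ be the orthogonal complement of $\operatorname{span}(F-F)$, and let $D$ be the diameter of $B^TS$. Set
$$C_3:=1+D(C_2+1),\qquad z_1:=z_0+C_3r\,n_F.$$
Take $z\in T$ with $\|z\|\le1\le r$. For a vertex $w$, consider the difference $(y+B(z_1+z))^T(w-v)$.

- If $w\in G_F$, it equals $(y+Bz_0)^T(w-v)$. This is nonnegative, and it is zero for $w=v'$.
- If $w\in G\setminus G_F$, it is at least $-r-D(C_2+1)r+C_3r=0$.
- If $w\notin G$, it is at least $(\Lambda-1)r-D(C_2+C_3\|n_F\|+1)r$.

Choose $\Lambda$ so that the last expression is nonnegative for all of the finitely many pairs $(G,F)$. This proves (b). Finally, $r\le\Lambda^N$ gives $\|z_1\|\le C$. ∎

### A.2 The lower bounds in Theorem 1

Assume (2) and $\mathcal E>0$. Apply Lemma 2 to $S$, the segment $X=[\bar c,\hat c]$ and the functional $\bar c$. It gives $s\in[0,1]$ and vertices $v_0,v_1$, both optimal for $y:=\bar c+s\Delta$, with $|\bar c^T(v_0-v_1)|\ge\mathcal E/N$. Put $u:=s\Delta$. Since $y^T(v_0-v_1)=0$, we also have $|u^T(v_0-v_1)|\ge\mathcal E/N$.

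Take $[v,v']$, $z_1$ and $T$ from Lemma 3. Let $K$ be the set of costs for which this edge is optimal. It is a convex cone of dimension $d-1$. Put
$$a:=|u^T(v-v')|\ge\mathcal E/C,\qquad \tau:=\min\{1,a/(4D_S)\},\qquad\nu:=\max\{\tau,\eta\}.$$
By Lemma 1(b) and Lipschitz continuity, $\psi(\cdot,u)\ge a/2$ within distance $\tau$ of $K$. Lemma 1(a) then gives
$$\mathcal E_+\ge\frac a2\,\mathbb P\big(\operatorname{dist}(y+Bz+\eta\zeta,K)\le\tau\big).\tag{4}$$

Consider the event that $z$ is within $\nu/(1+2\|B\|)$ of the unit ball of $z_1+T$ centered at $z_1$. The Gaussian density is bounded below on bounded sets, so this event has probability at least $\nu^{\kappa-1}/C$. On it, $y+Bz=p+q$ with $p\in K$ and $\|q\|\le\nu/2$. Since $p+K\subseteq K$, the distance in (4) is at most $\operatorname{dist}(q+\eta\zeta,K)$.

If $\eta\le\tau$, this distance is at most $\tau$ whenever $\|\zeta\|\le1/2$. If $\eta>\tau$, it is at most $\tau$ whenever $q/\eta+\zeta$ is within $\tau/\eta$ of $\{p'\in K:\|p'\|\le1\}$. That neighborhood is bounded and has volume at least $\tau/(C\eta)$, while $\|q/\eta\|\le1/2$. In both cases the conditional probability given $z$ is at least $\tau/(C\nu)$. Therefore
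$$\mathcal E_+\ge a\,\tau\,\nu^{\kappa-2}/C.$$
This proves (3), and also $\mathcal E_+\ge\min\{\mathcal E^\kappa,\mathcal E\}/C$.

If the noise is multiplied by $\sigma\le1$, homogeneity replaces $\mathcal E^\kappa$ in the last bound by the larger quantity $\mathcal E^\kappa/\sigma^{\kappa-1}$. Since $Y\ge0$, passing to a general law in $\mathcal P_{B,\alpha}$ loses at most the factor $\alpha$. ∎

### A.3 Tightness in Theorem 1

**Lemma 4.** *There are a face $G$ with $\dim B^TG=\kappa-1$, vectors $y,u$, and $R>0$ with the following properties, where $\Pi$ is the orthogonal projection onto $\operatorname{span}(B^TG-B^TG)$.*

*(a) Two vertices $v,v'$ are optimal over $G$ for $y$, and $a_0:=u^T(v'-v)>0$.*

*(b) If $\|\Pi z\|\ge R$, then $s\mapsto h_G(y+Bz+su)$ is affine on $[-9,9]$.*

*Proof.* If $\kappa=2$, we may take an edge $G=[v,v']$ with $B^Tv\ne B^Tv'$, together with $y=0$ and $u=v'-v$.

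In general, suppose $G$ has $\dim B^TG=\kappa-1$ and hides a vertex for the vector $y$. Choose $u$ that is constant on $V_\partial(G,y)$ but not on $V(G,y)$. By Lemma 2, property (a) holds after replacing $y$ by some $y+Bz_0$. This replacement changes neither set.

For a vertex $w$ of $G$, consider the nonnegative, convex, piecewise linear function
$$z\mapsto(y+Bz)^Tw+h_G(y+Bz).$$
It attains its minimum, which is positive if $w\notin V(G,y)$. If $B^Tw$ is in the relative interior of $B^TG$, it tends to infinity with $\|\Pi z\|$. Hence there are $R,\gamma_0>0$ such that it is at least $\gamma_0$ whenever $\|\Pi z\|\ge R$ and $w\notin V_\partial(G,y)$.

Rescale $u$ so that $9D_S\|u\|<\gamma_0$. For $\|\Pi z\|\ge R$ and $|s|\le9$, every vertex that is optimal over $G$ for $y+Bz+su$ then lies in $V_\partial(G,y)$. Since $u$ is constant there, (b) follows. ∎

Fix these objects. Let $y_0$ be a cost whose optimal face is $G$, with $y_0=0$ if $G=S$. Fix a unit vector $b$ in the range of $\Pi$, so that the functional $Bb$ is not constant on $G$. For $t>0$ and $\theta\in\mathbb R$, consider (2) with
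$$\bar c=\lambda y_0+t(y+u),\qquad\Delta=-2tu+\theta Bb.\tag{5}$$

**Lemma 5.** *For fixed $t$ and $\theta$, all sufficiently large $\lambda$ and all sufficiently small $\eta$,*
$$\mathcal E\ge a_0t-C|\theta|,\qquad\mathcal E_+\le C\big(\min\{t^\kappa,t\}+\theta^2\big).$$

*Proof.* For large $\lambda$, the point $\hat w:=w^*(\hat c)$ minimizes the cost $t(y-u)+\theta Bb$ over $G$. Comparing it with $v'$ and using $y^T\hat w\ge y^Tv'$ gives $tu^T\hat w\ge tu^Tv'-C|\theta|$. Therefore
$$\mathcal E\ge\bar c^T(\hat w-v)\ge tu^T(\hat w-v)\ge a_0t-C|\theta|.$$

By Lemma 1(a), $\mathcal E_+\le\mathbb E\,\psi(c,2\Delta)$. For fixed $(z,\zeta)$ and large $\lambda$, the three costs in this expression are minimized within $G$, and the terms involving $y_0$ cancel. Put $p:=t(y+u)$. By bounded convergence, as $\lambda\to\infty$ and $\eta\to0$ the expectation tends to
$$\mathbb E\,\psi_G(p+Bz,2\Delta)\le\tfrac12\mathbb E\,\psi_G(p+Bz,8tu)+\tfrac12\mathbb E\,\psi_G(p+Bz,4\theta Bb).$$
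The first integrand on the right is at most $Ct$. By Lemma 4(b) and homogeneity, it vanishes unless $\|\Pi z\|<Rt$, which has probability at most $C\min\{t^{\kappa-1},1\}$.

The second expectation is a second difference, with step $4\theta$, of $s\mapsto\mathbb E\,h_G(p+B(z+sb))$. This is a Gaussian smoothing of a $C$-Lipschitz function, so its second derivative is at most $C$. The second expectation is thus at most $C\theta^2$. ∎

Taking $\theta=0$ and $t=\epsilon/a_0$ proves the upper bound in Theorem 1. ∎

### A.4 Proof of Theorem 2

**Part (i).** We first show that, conditionally on $x$, the loss difference in (1) satisfies
$$\mathbb EZ^2\le C\,\mathbb EZ.\tag{6}$$
Let $\varphi(c):=h(c+2\Delta)-h(c)$. This function is bounded and $D_S$-Lipschitz, and $Z=\varphi(c')-\varphi(c)+Y(c)$. Let $A:=\{-2\Delta^Tv:v\text{ a vertex of }S\}$. Since $w^*(c)$ is almost surely a vertex, $Y(c)\ge\operatorname{dist}(\varphi(c),A)$.

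Let $s_0$ be a median of $\varphi(c)$, and put $\Phi(s):=\int_{s_0}^s\operatorname{dist}(s',A)\,ds'$. The points within distance $r$ of $A$ have total length at most $2Nr$. Integrating over $r$ gives $|\Phi(s)|\ge(s-s_0)^2/(4N)$.

The Gaussian Cheeger inequality, a consequence of Gaussian isoperimetry (Ledoux, 1996), states that $\mathbb E|H|\le\sqrt{\pi/2}\,\mathbb E\|\nabla H\|$ for a Lipschitz function $H$ of a standard Gaussian vector with median zero. Apply it to $H=\Phi(\varphi(c))$, as a function of $(z,\zeta)$. This yields
$$\mathbb E(\varphi(c)-s_0)^2\le4N\,\mathbb E|H|\le C\,\mathbb E\operatorname{dist}(\varphi(c),A)\le C\,\mathbb EY.$$
Since $c'$ has the same law as $c$, and $0\le Y\le2D_SM$, and $\mathbb EY=\mathbb EZ$, we obtain (6).

The rest is the usual variance argument. Integrate (6) over $x$ and recall that $|Z|\le2D_SM$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $g$ in the net satisfies
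$$\mathrm{Ex}_+(g)\le\frac2n\sum_{i=1}^nZ_i(g)+\frac{C\log(2J_n/\delta)}n.$$
Lipschitz continuity extends this to all of $\mathcal H$ at an extra cost of $6D_S/n$. For $g=\hat g_n$ the sum is nonpositive. Finally, $\mathcal E\le D_SM$, so Theorem 1 gives $\mathcal E^\kappa\le C\mathcal E_+$ for each $x$. Jensen's inequality completes the proof.

**Part (ii).** For a small constant $\gamma\in(0,1)$, use (5) with
$$t=(\gamma^{3/2}/n)^{1/\kappa},\qquad\theta=\pm\gamma/\sqrt n,\qquad\mathcal H=\{\bar c,\bar c+\Delta\}.$$
Take $\lambda$ large and $\eta$ small enough for both signs. Since $\kappa\ge2$, we have $|\theta|\le\gamma^{1/4}t$. For small $\gamma$, Lemma 5 therefore gives $\mathcal E\ge a_0t/2$ and $n\mathcal E_+\le C\gamma^{3/2}$. Also, $\|\Delta\|\le1$ for large $n$.

Put $X_i:=2(w^*(c_i)-w^*(c_i'))$. These vectors are independent, identically distributed, bounded and symmetric, and their law does not depend on $\theta$. By (1),
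$$\sum_iZ_i=\sum_iY(c_i')+\Delta^T\sum_iX_i.$$

Suppose that $z$ lies in a small fixed ball around $b$ and that $\|\zeta\|\le1$. For large $n$ and $\lambda$ and small $\eta$, the points $w^*(c)$ and $w^*(c')$ minimize over $G$ costs close to $Bb$ and $-Bb$, respectively. Since $Bb$ is not constant on $G$, it follows that $(Bb)^TX_i$ has variance at least $1/C$. By the Berry–Esseen theorem there is $a_1=a_1(S,B)>0$ such that, for large $n$,
$$\mathbb P\Big(\Big|(Bb)^T\sum_iX_i\Big|\ge a_1\sqrt n\Big)\ge0.9.$$

On this event, $|\Delta^T\sum_iX_i|\ge a_1\gamma$ for at least one sign of $\theta$. Fix a sign for which this inequality has probability at least $0.45$. By symmetry, $\Delta^T\sum_iX_i\le-a_1\gamma$ with probability at least $0.225$. By Markov's inequality, $\sum_iY(c_i')\ge a_1\gamma$ has probability at most $C\sqrt\gamma$, which is below $0.025$ for small $\gamma$.

Thus $\sum_iZ_i<0$ with probability at least $1/5$. In that case the unique empirical minimizer is $\bar c+\Delta$, whose excess SPO risk is at least $a_0t/2$. ∎

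## Appendix B Proofs for Section 4

All losses depend only on the projections of $c$ and $\hat c$ onto $\operatorname{span}(S-S)$. Projection preserves symmetry, log-concavity and unimodality of marginals, and does not increase norms. We therefore assume that $S$ is full-dimensional.

### B.1 Proof of Theorem 3

For $t\in(0,1]$, let $\mathcal E_+(t):=\mathbb E\,Y(\bar c+t\xi)$ be the excess SPO+ risk after the noise is shrunk by the factor $t$. The exponent in part (a) below parallels Vitale's (1985) comparison of the uniform and $L_1$ distances between support functions.

**Lemma 6.** *(a) Under the assumptions of Theorem 3(i), $\mathcal E_+(t)\le2t^{1-m}\mathcal E_+$.*

*(b) Under the assumptions of Theorem 3(ii), $\mathcal E_+(t)\le\mathcal E_+/t$.*

*Proof.* (a) Every support function is a locally uniform limit of support functions that are smooth away from the origin (Schneider, 2014, Section 3.4). Their gradients converge almost everywhere, and $\xi$ has a density. By bounded convergence we may assume that $h$ is smooth away from the origin. Since $m\ge2$, for almost every $c$ the segment $[c,c+2\Delta]$ avoids the origin, and
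$$Y(c)=\int_0^2(2-s)\,q(c+s\Delta)\,ds,\qquad q:=\Delta^T(\nabla^2h)\Delta\ge0.$$
The function $q$ is homogeneous of degree $-1$. A symmetric log-concave law is a mixture of uniform laws on symmetric convex bodies $K$, namely the superlevel sets of its density. It therefore suffices to show that $\int_{p+tK}q\le2t\int_{p+K}q$ for every $p$.

Use polar coordinates. Fix a unit vector $e$, and put $\ell:=\max\{r:re\in K\}$. Suppose that the ray through $e$ meets $p+tK$ for $r\in[r_0,r_1]$. Then $r_1-r_0\le2t\ell$, and the ray meets $p+K$ for all $r\in[r_0,r_1+(1-t)\ell]$. The radial weight $r^{m-2}$ is nondecreasing. Hence the second radial integral is at least $1+\frac{1-t}{2t}\ge\frac1{2t}$ times the first, as required.

(b) Up to a linear term, $h(c)=\int|\gamma^Tc|\,d\omega(\gamma)$ for a finite positive measure $\omega$ on the unit sphere. So $Y(c)$ is almost everywhere a mixture of nonnegative functions of the scalars $\gamma^Tc$. If $\gamma^T\xi$ has the symmetric unimodal density $p$, then $t\gamma^T\xi$ has density $p(\cdot/t)/t\le p/t$. This gives (b). ∎

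Now let $c_t:=\bar c+t\xi$. By symmetry, the optimal conditional SPO+ risk for $c_t$ is
$$R^*(t):=\mathbb E\,\ell_{\rm SPO+}(\bar c,c_t)=-2t\,\mathbb E\big[\xi^Tw^*(c_t)\big].\tag{7}$$
The quantity $-\xi^Tw^*(c_t)$ is a subgradient of the convex function $t\mapsto h(c_t)$, so it is nondecreasing in $t$. Hence $R^*(t)\le tR^*(1)$. Jensen's inequality and $\ell_{\rm SPO}\le\ell_{\rm SPO+}$ give
$$\mathcal E\le\mathbb E\,\ell_{\rm SPO}(\hat c,c_t)\le\mathcal E_+(t)+tR^*(1).$$
Apply Lemma 6 and integrate over $x$. In case (i) we obtain, for all $t\in(0,1]$,
$$\mathrm{Ex}(g)\le2t^{1-m}\,\mathrm{Ex}_+(g)+t\,R_{\rm SPO+}(g).$$
Choose $t=(\mathrm{Ex}_+(g)/R_{\rm SPO+}(g))^{1/m}$, or let $t\to0$ if $\mathrm{Ex}_+(g)=0$. Case (ii) is the same, with $1/t$ in place of $2t^{1-m}$ and a square root in the choice of $t$. ∎

### B.2 Proofs of Theorem 4 and Corollary 4.1

Let $\Gamma(c,y):=\|y\|-y^Tc/\|c\|$, which is the SPO loss of the unit ball. Assume $\bar c\ne0$. Let $\vartheta$ be the angle between $\bar c$ and $\hat c$, with $\vartheta:=\pi$ if $\hat c=0$. Write $\|p\wedge q\|^2:=\|p\|^2\|q\|^2-(p^Tq)^2$.

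**Lemma 7.** *If $\xi$ is symmetric with unimodal marginals, then*
$$\mathbb E\,\Gamma(c,c+2\Delta)\ge\frac{\|\bar c\|^2(1-\cos\vartheta)}{22\,(\|\bar c\|+4\,\mathbb E\|\xi\|)}.$$

*Proof.* Normalize so that $\|\bar c\|=1$, and put $s:=\|\hat c\|$. The ball is a zonoid, so Lemma 6(b) applies with $t=1/(1+4\mathbb E\|\xi\|)$. It therefore suffices to prove the lower bound $(1-\cos\vartheta)/22$ when $\mathbb E\|\xi\|\le1/4$.

Lemma 1(a) and Jensen's inequality give
$$\mathbb E\,\Gamma(c,c+2\Delta)\ge\mathbb E\big[\|c\|+\|c+2\Delta\|-2\|c+\Delta\|\big]\ge\tfrac12+\|2\hat c-\bar c\|-2s.$$
If $s\le1/4$ or $\cos\vartheta\le0$, then $\|2\hat c-\bar c\|\ge2s$. The right side is then at least $1/2$, which suffices.

For the remaining case, the inequality $1-\cos\ge\frac12\sin^2$ gives
$$\Gamma(c,c+2\Delta)\ge\frac{2\|c\wedge\Delta\|^2}{\|c\|^2\,\|c+2\Delta\|}.$$
Bound the denominator by the triangle inequality and average over $\pm\xi$. For any $\bar c$ and any symmetric noise, this yields
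$$\mathbb E\,\Gamma(c,c+2\Delta)\ge\mathbb E\,\frac{2\|\bar c\wedge\Delta\|^2+2\|\xi\wedge\Delta\|^2}{(\|\bar c\|+\|\xi\|)^2\,(\|\bar c+2\Delta\|+\|\xi\|)}.\tag{8}$$
Here $\|\bar c\wedge\Delta\|=s\sin\vartheta$ and $\|\bar c+2\Delta\|\le2s+1$. Drop the second term of the numerator and apply Jensen's inequality in $\|\xi\|$. Since $s>1/4$ and $\cos\vartheta>0$, the right side of (8) is at least
$$\frac{2s^2\sin^2\vartheta}{(5/4)^2(2s+5/4)}\ge\frac8{175}\sin^2\vartheta\ge\frac{1-\cos\vartheta}{22}.\qquad∎$$

*Proof of Theorem 4.* Put $r_0:=r-\min f$. For $c\ne0$ and $w=w^*(c)$, we have $f(w)=r$ and $\nabla f(w)=-\lambda c/\|c\|$. Strong convexity and smoothness give $\sqrt{2\mu r_0}\le\lambda\le\sqrt{2Lr_0}$.

The quadratic upper and lower bounds on $f$ at $w$ show that $S$ contains the tangent ball at $w$ of radius $\lambda/L$ and lies in the tangent ball of radius $\lambda/\mu$. (Compare Journée et al., 2010, Theorem 12.) Minimizing $y$ over these two balls gives
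$$\rho_-\,\Gamma(c,y)\le\ell_{\rm SPO}(c,y)\le\rho_+\,\Gamma(c,y),\qquad\rho_-:=\frac{\sqrt{2\mu r_0}}L,\quad\rho_+:=\frac{\sqrt{2Lr_0}}\mu.$$
Hence $\mathcal E_+\ge\rho_-\,\mathbb E\,\Gamma(c,c+2\Delta)$ and $\mathcal E\le\rho_+\|\bar c\|(1-\cos\vartheta)$. The latter also holds for $\hat c=0$, since $D_S\le2\rho_+$. Now apply Lemma 7 and note that $\rho_-/\rho_+=(\mu/L)^{3/2}$. ∎

*Proof of Corollary 4.1.* Let $\tilde{\mathcal E}_+$ be the conditional excess SPO+ risk for $\tilde S$. The inner ball argument above gives $\tilde{\mathcal E}_+\ge\rho\,\mathbb E\,\Gamma(c,c+2\Delta)$.

On $S$, optimality of $w^*(\hat c)$ gives $\mathcal E\le D_S\|\bar c-s\hat c\|$ for every $s\ge0$. Thus $\mathcal E=0$ if $\bar c=0$, and otherwise $\mathcal E^2\le2D_S^2\|\bar c\|^2(1-\cos\vartheta)$. By symmetry, both $\|\bar c\|$ and $\mathbb E[\|\xi\|\mid x]$ are at most $\mathbb E[\|c\|\mid x]$. Lemma 7 therefore yields
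$$\mathcal E^2\le220\,D_S^2\,\mathbb E[\|c\|\mid x]\,\tilde{\mathcal E}_+/\rho.$$
The Cauchy–Schwarz inequality over $x$ proves (i).

For (ii), keep only the second term of the numerator in (8). This gives
$$\tilde{\mathcal E}_+\ge2\rho\,\mathbb E\,\frac{\|\xi\wedge\Delta\|^2}{(3M+\|\xi\|)^3}.$$
The expectation is homogeneous of degree two in $\Delta$. For unit $\Delta$ and $\eta\in[0,1]$, it is continuous in both variables. It is also positive, because the factor noise spans at least two dimensions. By compactness, $\tilde{\mathcal E}_+\ge\|\Delta\|^2/C$.

The loss difference for $\tilde S$ is at most $2D_{\tilde S}\|\Delta\|$ in absolute value, so (6) holds for this loss as well. The argument of Section A.4 then bounds the excess surrogate risk of the empirical minimizer by $C\log(2J_n/\delta)/n$. Since $\mathbb E\|c\|\le C$, part (i) completes the proof. ∎
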